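# Efron's bootstrap for the empirical Wasserstein distance: a dimension-free approximation and the critical dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when Efron's bootstrap reproduces the law of the empirical Wasserstein distance $W_p(P_n,P)$, $1\le p<\infty$, up to a factor tending to one. We call this property ratio consistency. For every nondegenerate law with a finite $p$th moment on a complete separable metric space, we bound the bootstrap error in terms of the ratio between a nearest neighbour distance and the size of $W_p(P_n,P)$. The constant depends on $p$ only, and no limit law is needed. We deduce that the bootstrap is ratio consistent for every law on $[0,1]^d$ when $d\le2$ and $p\le2$. For all other pairs $(d,p)$ we show that it fails outside a meagre set of laws. For $p=1$, it is ratio consistent for all laws on a compact metric space of upper box dimension less than $2$, and fails outside a meagre set when that dimension exceeds $2$. On totally disconnected compact spaces the corresponding threshold is $2p$.

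*2020 Mathematics Subject Classification.* Primary 62G09. Secondary 60F17; 62G30; 49Q22.

*Key words and phrases.* Bootstrap; Wasserstein distance; Quantile process; Gaussian approximation; Optimal matching; Iterated bootstrap.

## 1. Introduction

The bootstrap of [16] is usually justified by showing that a statistic and its resampled version have the same limit law. This was done for the empirical and quantile processes in [6], and for their weighted versions in [12]. By the theorem of [18], the bootstrapped empirical process indexed by a class of functions has a Gaussian limit exactly when the original process has one. The user of a confidence ball, however, only needs its radius to be right. This may happen when no limit theorem is available, and it is then that resampling is most useful.

We study this question for Wasserstein balls. Let $1\le p<\infty$, and let $X_1,X_2,\dots$ be i.i.d. with law $P$ on a complete separable metric space $(S,\operatorname{dist})$. All laws are assumed to have a finite $p$th moment. Let $P_n$ be the empirical measure of $X_1,\dots,X_n$, and let $P_n^*$ be the empirical measure of $n$ conditionally independent draws from $P_n$. Put
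$$
W_p(\alpha,\beta)=\inf\big\{(\mathbb E\operatorname{dist}(X,Y)^p)^{1/p}:X\sim\alpha,\ Y\sim\beta\big\}.
$$
The bootstrap estimates the law of $W_p(P_n,P)$ by the conditional law of $W_p(P_n^*,P_n)$. On the real line, $\sqrt n\,W_p(P_n^*,P_n)$ is the $L_p(0,1)$ norm of the bootstrapped quantile process.

Our starting point is Section 3 of Alvarez-Andrade and Bouzebda [2], where [11] and [12] are combined to treat weighted $L_p$ functionals of the bootstrapped uniform empirical and quantile processes. It includes critical weights, for which the norm can be bootstrapped although the process has no limit in $L_p$. This suggests looking for a general principle that uses neither a limit nor the order of the real line.

For the one-dimensional theory of $W_p(P_n,P)$ we refer to [13] and [7]. Convergence of the quantile process in $L_1$ is characterized in [5], where the bootstrap is justified under the same condition. Limit laws and resampling methods on finite spaces, and under Donsker conditions, are given in [26] and [20]; see also the survey [14]. The inconsistency found in [26] concerns differences of plug-in costs, which are different statistics from ours. Bootstrap couplings without a limit law are obtained in [10] for suprema over classes of Vapnik–Chervonenkis type. These results do not cover the uniform law on the square, for which $W_p(P_n,P)$ has order $\sqrt{(\log n)/n}$ by [1]. Nor do they cover general singular laws when $p>1$, where even the rate depends on fine properties of $P$.

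We prove that the bootstrap is correct up to a factor $1+o(1)$ whenever, for each fixed $k$, the distance to the $k$th nearest neighbour is negligible compared with $W_p(P_n,P)$. This follows from an inequality valid in every complete separable metric space. We verify the condition for all nondegenerate compactly supported laws in the plane when $p\le2$. We then show that neither restriction can be relaxed: the bootstrap has this property for all laws on $[0,1]^d$ if and only if $d\le2$ and $p\le2$.

The positive results use a substitute for the quantile function, built from a minimal spanning tree, and a stopped version of the dyadic scheme of [21]. We control the coupling error by convexity. This avoids the logarithmic losses that would be fatal in the plane. For the negative results we iterate the bootstrap. If it were nearly correct at every law in an open set, the transport cost would change little over a fixed number of generations of resampling, and a branching process computation rules this out.

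Section 2 contains definitions and the quoted results. The general approximation is stated in Section 3, the planar theorem in Section 4, and the negative results in Section 5. All proofs are collected in Section 6.

## 2. Some preliminary results

We write $W=W_p$, on $S$ as well as on $\mathbb R$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Positive constants $C,c$ depend on $p$ only. Constants $K$ may also depend on the objects fixed in a proof. The closed ball of centre $x$ and radius $r$ is $B(x,r)$.

Let $H_n(P)$ be the law of $W(P_n,P)$, so that its bootstrap estimate is $H_n(P_n)$. Put
$$
w_n=w_n(P)=\|W(P_n,P)\|_p .
$$
This is positive when $P$ is nondegenerate, that is, not a point mass. Sampling from an optimal coupling, as in [6], and using the triangle inequality gives
$$
|w_n(\alpha)-w_n(\beta)|\le W\big(H_n(\alpha),H_n(\beta)\big)\le2W(\alpha,\beta).\tag{2.1}
$$

On $[0,\infty)$ consider the metric $\varrho(x,y)=1\wedge|\log(x/y)|$, with $\varrho(0,0)=0$ and $\varrho(0,x)=1$ for $x>0$. For laws $H,G$ on $[0,\infty)$, let $\mathsf R(H,G)$ be the infimum of $\mathbb E\varrho(X,Y)$ over all their couplings. Then $\mathsf R$ satisfies the triangle inequality, and
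$$
\mathsf R(H,G)\ge H([ex,\infty))-G((x,\infty)),\qquad\text{for }x>0.\tag{2.2}
$$
We say that the bootstrap is *ratio consistent at $P$* if
$$
\Delta_n(P):=\mathbb E\,\mathsf R\big(H_n(P_n),H_n(P)\big)\to0 .
$$
This holds trivially at point masses.

For $0<u<1$, define
$$
r_u(x)=\min\{r\ge0:P(B(x,r))\ge u\},\qquad \rho(u)=\Big(\int r_u^p\,dP\Big)^{1/p}.
$$
The function $r_u$, used for instance in [9], is $1$-Lipschitz. The quantity $\rho(k/n)$ is the population version of the distance to the $k$th nearest neighbour in a sample of size $n$.

For compact $S$, let $N(r)$ be the largest number of points at mutual distances at least $r$. The upper box dimension is $\overline{\dim}\,S=\limsup_{r\to0}\log N(r)/\log(1/r)$.

We shall use four known results.

**Theorem 1** (Tusnády's inequality; see [8]). *A sum $S_m$ of $m$ independent symmetric signs can be coupled with a standard normal variable $Y$ so that $|S_m-\sqrt m\,Y|\le2+Y^2/4$.*

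**Theorem 2** ([19]). *If $\Gamma$ has a log-concave law on a finite-dimensional space and $A$ is a symmetric convex body, then $\mathbb P(\Gamma\notin sA)\le\mathbb P(\Gamma\notin A)^{(s+1)/2}$ for $s\ge1$.*

**Theorem 3** ([17]). *For i.i.d. real variables $Y_i$ and $\ell>0$,*
$$
\sup_a\mathbb P(|Y_1+\dots+Y_n-a|\le\ell)\le C\ell\,\big\{n\,\mathbb E\big((Y_1-Y_2)^2\wedge\ell^2\big)\big\}^{-1/2}.
$$

**Theorem 4** ([23] for $p=2$). *Let $p>1$, and let $\alpha,\beta$ be compactly supported laws on $\mathbb R^d$. If a vector field $v$ satisfies $\int f\,d(\beta-\alpha)=\int\nabla f\cdot v\,d\alpha$ for all smooth $f$, then $W(\alpha,\beta)\le p\|v\|_{L_p(\alpha)}$.*

For general $p>1$, Theorem 4 follows by applying Theorem 8.3.1 of [3] to $\alpha_s=(1-s)\alpha+s\beta$. The velocity $v\,d\alpha/d\alpha_s$ has $L_p(\alpha_s)$ norm at most $(1-s)^{1/p-1}\|v\|_{L_p(\alpha)}$, and one integrates over $s\in(0,1)$.

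## 3. A dimension-free approximation for the bootstrapped Wasserstein distance

Our first result requires no condition on the geometry of $S$ or on the regularity of $P$.

**Theorem 3.1.** *Let $1\le p<\infty$, and let $P$ be a nondegenerate law with a finite $p$th moment on a complete separable metric space. For $1\le k<n$, put*
$$
\kappa=k^{-1/(22p)}+\frac{\rho(k/n)}{w_n}.
$$
*Then, with a constant depending on $p$ only,*
$$
\big\|W\big(H_n(P_n),H_n(P)\big)\big\|_p\le C\kappa\,w_n
\qquad\text{and}\qquad
\Delta_n(P)\le C\kappa^{1/2}.\tag{3.1}
$$

**Corollary 3.1.** *Let $P$ be as in Theorem 3.1, and assume that*
$$
\rho(k/n)=o(w_n)\quad\text{as }n\to\infty,\quad\text{for every fixed }k.\tag{3.2}
$$
*Then the bootstrap is ratio consistent at $P$. If $c_n^*$ is the $\alpha$-quantile of $H_n(P_n)$, $0<\alpha<1$, then for every $\varepsilon>0$,*
$$
\limsup_{n\to\infty}\mathbb P\big(W(P_n,P)<(1-\varepsilon)c_n^*\big)\le\alpha\le
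\liminf_{n\to\infty}\mathbb P\big(W(P_n,P)\le(1+\varepsilon)c_n^*\big).
$$

*Remark 3.1.* For $n\ge2$ one always has $w_n^p\ge\rho(1/n)^p/4$. Indeed, with probability at least $1/4$, no observation is closer to $x$ than $r_{1/n}(x)$. Condition (3.2) asks that the transport cost be of larger order than this elementary lower bound and its analogues for fixed $k$.

*Remark 3.2.* Corollary 3.1 identifies the radius to first order. When $W(P_n,P)/w_n$ concentrates, this is weaker than consistency in the Kolmogorov distance, and we do not claim that $\varepsilon$ can be taken to be zero. The exponents in (3.1) have not been optimized.

**Corollary 3.2.** *Let $S$ be compact and $P$ nondegenerate. Condition (3.2) holds in each of the following cases:*

(i) *$p\le2$ and $\overline{\dim}\,S<2$;*

(ii) *$\overline{\dim}\,S<2p$ and the support of $P$ is disconnected.*

## 4. Bootstrap for planar distributions

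In the plane, nearest neighbour distances may have order $n^{-1/2}$, and so may $w_n$. We show that the two cannot have this order for the same law.

**Theorem 4.1.** *Let $1\le p\le2$. Every nondegenerate compactly supported law on $\mathbb R^2$ satisfies (3.2). Consequently the bootstrap is ratio consistent at every compactly supported law on $\mathbb R^2$.*

The law may be discrete, singular, absolutely continuous or any mixture of these, and its support may be any compact set.

*Remark 4.1.* The proof shows that $\sqrt n\,w_n\to\infty$ whenever such a law has a nonzero absolutely continuous part. For a density bounded away from zero on $[0,1]^2$ we have $\rho(u)=O(\sqrt u)$. Hence (3.2) holds for these densities for all $p\ge1$.

## 5. The iterated bootstrap and the critical dimensions

For compact $S$, let $\mathcal P(S)$ be the set of laws on $S$. It is compact for $W$, which induces the weak topology. Category arguments were used in the study of resampling in [24], where they yield positive results. Here they go in the other direction.

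**Theorem 5.1.** *Assume one of the following:*

(a) *$S$ is a compact metric space with $\overline{\dim}\,S>2p$;*

(b) *$S=[0,1]^d$, $d\ge1$ and $p>2$;*

(c) *$S=[0,1]^d$, $d\ge3$ and $1<p\le2$.*

*Then there is $\varepsilon_0>0$ such that $\limsup_n\Delta_n(P)\ge\varepsilon_0$ for all $P$ in a dense $G_\delta$ subset of $\mathcal P(S)$.*

Combining this with Corollaries 3.1 and 3.2 and Theorem 4.1 gives the following classification.

**Corollary 5.1.** (i) *The bootstrap is ratio consistent at every law on $[0,1]^d$ if and only if $d\le2$ and $p\le2$. Otherwise the laws at which it is ratio consistent form a meagre set.*

(ii) *Let $S$ be compact, and assume that $p=1$ or that $S$ is totally disconnected. If $\overline{\dim}\,S<2p$, the bootstrap is ratio consistent at every law on $S$. If $\overline{\dim}\,S>2p$, it is ratio consistent only on a meagre set.*

*Remark 5.1.* We do not claim that (3.2) is necessary for each individual law. In particular, Theorem 5.1 does not decide the case of the uniform law on $[0,1]^3$.

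## 6. Proofs

### Proof of Theorem 3.1

We begin with four lemmas. The first replaces $P$ by a law with heavy atoms.

**Lemma 6.1.** *For $0<u<1$ and $\varepsilon>0$, there is a Borel map $\pi:S\to S$ with finitely many values, each taken with $P$-probability at least $u$, such that $\operatorname{dist}(x,\pi(x))\le4r_u(x)+2\varepsilon$ for all $x$.*

*Proof.* Write $r=r_u$ and $\widehat B(x)=B(x,2r(x))$. Having chosen $x_1,\dots,x_{j-1}$, call $x$ eligible at step $j$ if $\widehat B(x)$ misses every $\widehat B(x_i)$, $i<j$. Choose an eligible $x_j$ minimizing $r$ to within $\varepsilon$. The balls $B_j=B(x_j,r(x_j))$ are disjoint and have mass at least $u$, so the procedure ends.

Put $\pi=x_j$ on $B_j$. If $x\in B_j$, then either $r(x_j)\le2r(x)$ or $\widehat B(x)\subset\widehat B(x_j)$. In the second case $x$ was eligible at step $j$, so $r(x_j)\le r(x)+\varepsilon$. Send every other $x$ to a nearest $x_j$. If $i$ is the first index for which $\widehat B(x)$ meets $\widehat B(x_i)$, then $\operatorname{dist}(x,x_i)\le2r(x)+2r(x_i)\le4r(x)+2\varepsilon$. □

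The next lemma provides our substitute for the quantile function. The way of listing the vertices of a tree is a variant of that in [25].

**Lemma 6.2.** *Let $\mu$ be a finitely supported law whose atoms have mass at least $k/n$, where $k\ge1$. Then $\mu$ is the image of Lebesgue measure under a step function $Q:[0,1)\to S$ whose steps have length at least $k/(2n)$ and whose successive values $y_i$ satisfy*
$$
\sum_i\operatorname{dist}(y_i,y_{i+1})^p\le Cnk^{-1/2}w_n(\mu)^p.
$$

*Proof.* Join two atoms when their distance is at most $r$, and let $m(r)$ be the number of components $A$ of this graph. A minimal spanning tree of the atoms has exactly $m(r)-1$ edges longer than $r$. Every coupling of $\mu$ with its empirical measure $\mu_n$ gives mass at least $\frac12\sum_A|\mu_n(A)-\mu(A)|$ to pairs at distance greater than $r$.

If $m(r)\ge2$, each $n\mu_n(A)$ has variance $\sigma^2\ge k/2$ and fourth central moment at most $5\sigma^4$. By Hölder's inequality, $\mathbb E|\mu_n(A)-\mu(A)|\ge c\sqrt k/n$. Integrating against $pr^{p-1}dr$ gives
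$$
w_n(\mu)^p\ge c\sqrt k\,n^{-1}\sum_e|e|^p,
$$
where $|e|$ runs over the edge lengths of the tree.

Traverse the tree depth first, using every edge twice, and mark the first and last visits to each vertex. Every move ends at a first visit or starts from a last visit. Hence consecutive marked visits are at most two moves apart. List the marked visits as $y_1,y_2,\dots$, and divide the mass of each atom equally between its one or two occurrences. Then $\sum_i\operatorname{dist}(y_i,y_{i+1})^p\le2^p\sum_e|e|^p$. □

Once $Q$ is fixed, the distance $W$ between two laws, or densities, on $[0,1)$ will mean the distance between their images under $Q$. For $g\ge-1$ with $\int g=0$, put
$$
\Lambda(g)=W(1+g,1).
$$
The function $\Lambda^p$ is convex and vanishes at $0$. For $p>1$, the distance between two laws depends on more than their difference. The following lemma deals with this.

**Lemma 6.3.** *Let $f$ be a probability density and let $\int g=0$. If $\|f-1\|_\infty\le\eta$ and $\|g\|_\infty\le\eta$, where $\eta\le1/4$, then*
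$$
|W(f+g,f)-\Lambda(g)|\le\eta^{1/p}\Lambda(g).
$$

*Proof.* Let $(\alpha,\beta)$ be $(1,f)$ or $(f,1)$. If a density $\beta'$ satisfies $\beta'\ge t\alpha$, then leaving the mass $\beta'-t\alpha$ in place shows that
$$
W(\beta'+tg,\beta')\le t^{1/p}W(\alpha+g,\alpha).
$$
Apply this with $(\beta',t)=(\beta,1-\eta)$, and then with $(\beta',t)=(\beta+(1-\eta)g,\eta)$. The triangle inequality gives $W(\beta+g,\beta)\le(1+\eta^{1/p})W(\alpha+g,\alpha)$. The two choices of $(\alpha,\beta)$ yield the claim. □

The last lemma is a classical convex comparison.

**Lemma 6.4.** *Let $\gamma_1,\dots,\gamma_m$ be independent, bounded and symmetric. Let $\xi_1,\dots,\xi_m$ be martingale differences with $|\xi_i|\le\mathbb E|\gamma_i|$. Then $\mathbb E\Phi(\xi)\le\mathbb E\Phi(\gamma)$ for every continuous convex $\Phi$ on a box containing the range of $\gamma$.*

*Proof.* Put $b_i=\mathbb E|\gamma_i|$, and let $\epsilon_i$ be independent symmetric signs. A centred variable in $[-b_i,b_i]$ is dominated in convex order by $b_i\epsilon_i$. Replacing $\xi_m,\dots,\xi_1$ in turn gives $\mathbb E\Phi(\xi)\le\mathbb E\Phi((b_i\epsilon_i)_i)$. Now apply Jensen's inequality to $(\epsilon_i|\gamma_i|)_i$, conditionally on the signs. □

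We turn to the theorem. By (2.1) and the bound $\Delta_n\le1$, we may assume that $k$ exceeds a large constant depending on $p$. Apply Lemma 6.1 with $u=k/n$ and $\varepsilon=w_n/k$. Let $\mu$ be the image of $P$ under $\pi$, take $Q$ from Lemma 6.2, and put $v=w_n(\mu)$ and $\theta=k^{-1/22}$.

*Step 1: the coupling.* Choose $J$ so that $\lambda:=n2^{-J}\in[k^{5/11},2k^{5/11})$. The dyadic intervals of $[0,1)$ of length $2^{-J}$ are called leaves. Let $\mathcal D$ be the set of longer dyadic intervals, ordered by decreasing length. For a dyadic interval $I$ with halves $I_-,I_+$, put
$$
\lambda_I=n|I|,\qquad h_I=(\mathbf 1_{I_-}-\mathbf 1_{I_+})/\lambda_I .
$$
Let $U_1,\dots,U_n$ be i.i.d. uniform variables with empirical measure $\mathbb U_n$, and let $N_I=n\mathbb U_n(I)$. Take further independent uniform variables $\zeta_{I,i}$, $I\in\mathcal D$, $i\ge1$. Starting from $N'_{[0,1)}=N^*_{[0,1)}=n$, define
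$$
N'_{I_-}=\#\{i\le N_I':\zeta_{I,i}\le1/2\},\qquad
N^*_{I_-}=\#\{i\le N_I^*:\zeta_{I,i}\le N_{I_-}/N_I\},
$$
and give the remaining counts to $I_+$. Almost surely $N_I^*=0$ when $N_I=0$.

In each leaf $I$, draw $N_I'$ uniform points, and draw $N_I^*$ points with replacement from the $U_i$ lying in $I$. Call the resulting empirical measures $\mathbb U_n'$ and $\mathbb U_n^*$. Then $\mathbb U_n'$ has the law of $\mathbb U_n$, and $\mathbb U_n^*$ is a bootstrap version of $\mathbb U_n$. Put $a_I=N_{I_-}-N_{I_+}$, and define $a_I'$ and $a_I^*$ likewise.

Let $S_I=\sum_{i\le\lambda_I}\operatorname{sign}(1/2-\zeta_{I,i})$. Let $\gamma_I$ have the centred normal law of variance $\lfloor\lambda_I\rfloor$, conditioned to lie in $[-\lambda_I^{2/3},\lambda_I^{2/3}]$. Use Theorem 1, redrawing the normal variable when it falls outside this interval. This gives a coupling with
$$
\mathbb P\big(|S_I-\gamma_I|>\tfrac12\lambda_I^{2/5}\big)\le C\exp(-c\lambda_I^{1/3}).\tag{6.1}
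$$
Averaging the coupling with its reflection makes $(S_I,\gamma_I)$ symmetric. Generate each $\gamma_I$ from $S_I$ with fresh randomness. The $\gamma_I$ are then independent of each other and of the $U_i$. Define
$$
\Gamma=\sum_{I\in\mathcal D}\gamma_Ih_I,\qquad Z=\Lambda(\Gamma).
$$

*Step 2: stopping.* Call $I\in\mathcal D$ *good* if
$$
|a_I|\le\lambda_I^{2/3},\qquad|a_I'-\gamma_I|\le\lambda_I^{2/5},\qquad|a_I^*-a_I-\gamma_I|\le\lambda_I^{2/5}.
$$
Call a leaf or a member of $\mathcal D$ *alive* if all dyadic intervals strictly containing it are good. Summing a geometric series shows that
$$
\Big|\sum_{I'\supsetneq I}b_{I'}h_{I'}\Big|\le12\lambda_I^{-1/3}\ \text{ on }I,\qquad\text{if all }|b_{I'}|\le3\lambda_{I'}^{2/3}.\tag{6.2}
$$
On $I$ we have $N_I/\lambda_I=1+\sum_{I'\supsetneq I}a_{I'}h_{I'}$, and similarly for the other counts. So, if $I$ is alive, then $N_I,N_I',N_I^*$ all lie within $12\lambda_I^{2/3}$ of $\lambda_I$.

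Let $\mathcal F_I$ be generated by the variables $a_{I'},\zeta_{I',i},\gamma_{I'}$ with $I'$ preceding $I$. Condition on $\mathcal F_I$, and suppose that $I\in\mathcal D$ is alive. Then $a_I$ is a sum of at most $2\lambda_I$ independent symmetric signs, and $a_I'-S_I$ is a sum of at most $13\lambda_I^{2/3}$ such signs. Moreover,
$$
a_I^*=\sum_{i\le N_I^*}\operatorname{sign}\Big(\frac12+\frac{a_I}{2N_I}-\zeta_{I,i}\Big).\tag{6.3}
$$
Given also $a_I$, with $|a_I|\le\lambda_I^{2/3}$, the difference $a_I^*-S_I$ is therefore a sum of independent variables bounded by $2$. Its variance is at most $C\lambda_I^{2/3}$, and its mean $a_IN_I^*/N_I$ is within $C\lambda_I^{1/3}$ of $a_I$. Bernstein's inequality and (6.1) give
$$
\mathbb P(I\text{ is alive and not good})\le C\exp(-c\lambda_I^{2/15}).\tag{6.4}
$$

Let $\mathcal G$ be the set of good alive members of $\mathcal D$. The alive intervals outside $\mathcal G$, including the alive leaves, form a partition $\mathcal S$ of $[0,1)$. Put
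$$
T^p=\sum_{I\in\mathcal S}|I|\,(\operatorname{diam}Q(I))^p .
$$
An interval with $\lambda_I=2^j\lambda$ contains at most $1+2^{j+1}\lambda/k\le3\cdot2^j$ jumps of $Q$. Hölder's inequality, Lemma 6.2 and (6.4) yield
$$
\mathbb ET^p\le C\sum_{j\ge0}\exp(-c2^{2j/15})\,2^{jp}\lambda k^{-1/2}v^p\le C\theta v^p.\tag{6.5}
$$

*Step 3: comparison with $Z$.* Define
$$
f=1+\sum_{\mathcal G}a_Ih_I,\qquad\Gamma_0=\sum_{\mathcal G}\gamma_Ih_I,
$$
$$
g'=\sum_{\mathcal G}(a_I'-\gamma_I)h_I,\qquad g^*=\sum_{\mathcal G}(a_I^*-a_I-\gamma_I)h_I .
$$
Let $\eta=12\lambda^{-1/3}$, so that $\eta\le\min(1/4,12\theta)$. By (6.2), all the perturbations below are bounded by $\eta$, and all the densities are within $\eta$ of $1$. Consider the pairs
$$
(\mathbb U_n,f),\quad(\mathbb U_n',1+\Gamma_0+g'),\quad(\mathbb U_n^*,f+\Gamma_0+g^*),\quad(1+\Gamma,1+\Gamma_0).
$$
In each pair, the two laws give the same mass, at most $2|I|$, to every $I\in\mathcal S$. Their distance is thus at most $2T$. Lemma 6.3 now gives
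$$
\begin{aligned}
|W(\mathbb U_n',1)-Z|&\le4T+2\Lambda(g'),\\
|W(\mathbb U_n^*,\mathbb U_n)-Z|&\le8T+2\Lambda(g^*)+\eta^{1/p}Z .
\end{aligned}\tag{6.6}
$$

Given $\mathcal F_I$, the map $(a_I,(\zeta_{I,i})_i,\gamma_I)\mapsto(-a_I,(1-\zeta_{I,i})_i,-\gamma_I)$ preserves the law. It changes the sign of $a_I'$ and, by (6.3), that of $a_I^*$. It therefore preserves goodness. Hence the coefficients of $g'$ and of $g^*$, taken to be zero outside $\mathcal G$, are martingale differences bounded by $\lambda_I^{2/5}$.

Put $t=2\lambda^{-1/10}\le\min(1,2\theta)$. Since $\mathbb E|\gamma_I|\ge\frac12\lambda_I^{1/2}$, we have $\mathbb E|t\gamma_I|\ge\lambda_I^{2/5}$. By Lemma 6.4 and convexity,
$$
\mathbb E\Lambda(g')^p\vee\mathbb E\Lambda(g^*)^p\le\mathbb E\Lambda(t\Gamma)^p\le t\,\mathbb EZ^p .
$$
Together with (6.5), this bounds the $L_p$ norms of both left sides in (6.6) by $C\theta^{1/p}(v+\|Z\|_p)$. The variable $Z$ is bounded and $\|W(\mathbb U_n',1)\|_p=v$, so $\|Z\|_p\le2v$ for large $k$. Let $G$ be the law of $Z$. Since $Z$ is independent of $\mathbb U_n$, we conclude that
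$$
W(H_n(\mu),G)+\|W(H_n(\mu_n),G)\|_p\le C\theta^{1/p}v.\tag{6.7}
$$

*Step 4: small values of $Z$.* We claim that
$$
\|Z\|_p\,\mathbb P(Z\le x)\le Cx,\qquad\text{for }x>0.\tag{6.8}
$$
If $\|g\|_\infty\le\eta$, Lemma 6.3 with $f=1-g$ gives $\Lambda(-g)\le2\Lambda(g)$. Dividing the segment from $1$ to $1+g$ into $s$ equal parts gives $\Lambda(g)\le2s\Lambda(g/s)$ for every integer $s\ge1$.

In the span of the $h_I$, consider the symmetric convex body
$$
A=\{g:\|g\|_\infty\le\eta,\ \Lambda(g)\le2x,\ \Lambda(-g)\le2x\}.
$$
Then $b:=\mathbb P(Z\le x)\le\mathbb P(\Gamma\in A)$, and $\Gamma\in sA$ implies $Z\le4sx$. The law of $\Gamma$ is log-concave, so Theorem 2 gives $\mathbb P(Z>4sx)\le e^{-bs/2}$ for all integers $s\ge1$. This proves (6.8).

*Step 5: conclusion.* Put $q=\|\operatorname{dist}(X_1,\pi(X_1))\|_p\le4\kappa w_n$, and realize $\mu_n$ as the image of $P_n$ under $\pi$. Then $W(P,\mu)\le q$, $\|W(P_n,\mu_n)\|_p\le q$ and $v\le w_n+2q$. By (2.1) and (6.7),
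$$
W(H_n(P),G)+\|W(H_n(P_n),G)\|_p\le C\kappa w_n.\tag{6.9}
$$
This proves the first inequality in (3.1).

For the second we may assume that $\kappa$ is small. Then (6.9) gives $\|Z\|_p\ge w_n/2$. Since $\varrho(y,z)\le2|y-z|/z$, it follows from (6.8) that, for every law $H$ and every $\varepsilon>0$,
$$
\mathsf R(H,G)\le C\varepsilon+\frac{2W(H,G)}{\varepsilon w_n}.
$$
Take $\varepsilon=\kappa^{1/2}$, apply this to $H_n(P)$ and $H_n(P_n)$, and use (6.9). □

### Proof of Corollary 3.1

Letting $n\to\infty$ and then $k\to\infty$ in (3.1) gives $\Delta_n(P)\to0$. Fix a small $b>0$. With probability tending to one, $H_n(P_n)$ and $H_n(P)$ have a coupling under which $\varrho>b$ has probability at most $b$. If $c_n(\cdot)$ is the quantile function of $H_n(P)$, then on this event
$$
e^{-b}c_n(\alpha-b)\le c_n^*\le e^bc_n(\alpha+b).
$$
Both coverage inequalities follow on letting $b\to0$. □

### Proof of Corollary 3.2

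Cover $S$ by $N(r/2)$ balls of radius $r/2$. Any of them containing a point with $r_u>r$ has mass less than $u$. Hence, for $s>\overline{\dim}\,S$,
$$
\rho(u)^p\le\int_0^{b_u}pr^{p-1}\min(1,Kur^{-s})\,dr,
$$
where $b_u$ is the maximum of $r_u$ on the support of $P$. By Dini's theorem, $b_u\to0$ as $u\to0$. Thus $\rho(u)^p=o(u)$ if $s<p$, and $\rho(u)^p=O(u^{p/s})$ if $s>p$. Choosing $s\ne p$ close to $\overline{\dim}\,S$, we get $\rho(u)^p=o(u^{p/2})$ in case (i) and $\rho(u)^p=o(u^{1/2})$ in case (ii).

For a bounded $1$-Lipschitz function $f$ of positive variance,
$$
w_n\ge\mathbb E|(P_n-P)f|\ge K^{-1}n^{-1/2}.\tag{6.10}
$$
This settles (i). In case (ii), the support splits into two nonempty compact sets $A,A'$ at distance $b>0$. Then $w_n^p\ge b^p\,\mathbb E|P_n(A)-P(A)|\ge K^{-1}n^{-1/2}$. □

### Proof of Theorem 4.1

For $y\in\mathbb R^2$, let $E_y=\{x:|x-y|<r_u(x)/2\}$. If $x\in E_y$, then $B(y,|x-y|)\subset B(x,2|x-y|)$ has mass less than $u$. Hence $P(E_y)\le u$. Also $P(E_y)=0$ outside a fixed bounded set. By Fubini's theorem,
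$$
\frac\pi4\int r_u^2\,dP=\int P(E_y)\,dy\le Ku.\tag{6.11}
$$
So (3.2) holds if $\sqrt n\,w_n\to\infty$. We may therefore assume that
$$
\liminf_{n\to\infty}\sqrt n\,w_n<\infty.\tag{6.12}
$$
By (6.10), it is enough to deduce that $\rho(u)=o(\sqrt u)$.

*The case $p<2$.* Identify $\mathbb R^2$ with $\mathbb C$, and put $\mathcal C\sigma(y)=\int(y-x)^{-1}d\sigma(x)$. Transport along segments writes $P_n-P$ as the divergence of a vector measure of total variation at most $W_1(P_n,P)$. The operators $\mathcal C\partial_j$ are Fourier multipliers with symbols proportional to $\xi_j/(\xi_1+i\xi_2)$. These are smooth away from the origin and homogeneous of degree zero, so the operators are of weak type $(1,1)$ by the Calderón–Zygmund theorem [27, Chapters II–III]. Mollifying and passing to the limit gives, for $s>0$,
$$
\operatorname{Leb}\{y:\sqrt n\,|\mathcal C(P_n-P)(y)|>s\}\le C\sqrt n\,W_1(P_n,P)/s.\tag{6.13}
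$$

Suppose that $P$ has a nonzero absolutely continuous part. By the Lebesgue differentiation theorem, there is a bounded set $Y$ of positive area such that $\mathbb E|y-X_1|^{-1}<\infty$ and $\mathbb E|y-X_1|^{-2}=\infty$ for $y\in Y$. Apply Theorem 3, with $\ell=s\sqrt n$, to the real or imaginary part of $(y-X_i)^{-1}$, whichever has infinite variance. It gives $\mathbb P(\sqrt n\,|\mathcal C(P_n-P)(y)|>s)\to1$ for $y\in Y$. Taking expectations in (6.13), we obtain
$$
\liminf_n\sqrt n\,w_n\ge c\,s\operatorname{Leb}(Y)\qquad\text{for every }s,
$$
contrary to (6.12).

Thus $P$ is singular. Therefore $P(B(x,r))/r^2\to\infty$ as $r\to0$, and $r_u(x)/\sqrt u\to0$, for $P$-almost every $x$. By (6.11), the latter convergence also holds in $L_p(P)$.

*The case $p=2$.* We use the linearization of $W_2$ by a Dirichlet form, familiar from [4]. On $C_c^\infty(\mathbb R^2)$ put $\mathcal E(f,g)=\int\nabla f\cdot\nabla g\,dP$. Call a finite family $(f_i)$ *admissible* if $\mathcal E(f,f)\le\sum b_i^2$ whenever $f=\sum b_if_i$. For such a family, Taylor's formula along an optimal coupling gives
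$$
\Big(\sum_i((P_n-P)f_i)^2\Big)^{1/2}\le W(P_n,P)\big(1+KW(P_n,P)\big).
$$
Since $W(P_n,P)\to0$ almost surely, the central limit theorem and Fatou's lemma give $\sum_i\operatorname{Var}_Pf_i\le\liminf nw_n^2$. By (6.12), the supremum $M$ of these sums over all admissible families is finite.

Fix $\varepsilon>0$ and an admissible family $(g_j)$ whose sum exceeds $M-\varepsilon$. We may take it $\mathcal E$-orthonormal. To see this, diagonalize its Gram matrix by a rotation. Discard the members of zero energy, which have zero variance because $M<\infty$, and normalize the others. Put $\Pi f=\sum_j\mathcal E(f,g_j)g_j$.

If $(f_i)$ is admissible, so is the union of $(g_j)$ and $(f_i-\Pi f_i)$. Also $\sum_i\mathcal E(f_i,g_j)^2\le1$ for each $j$. Consequently
$$
\sum_i\operatorname{Var}_P(f_i-\Pi f_i)\le\varepsilon,\qquad\sum_i\|\Pi f_i\|_\infty^2\le K_\varepsilon,
$$
where $K_\varepsilon$ depends on $(g_j)$ only. Suppose in addition that $P(f_i\ne0)\le u\le1/2$ for all $i$. With norms taken under $P$, we have $\|f_i\|_1\le\sqrt u\,\|f_i\|_2$, and hence
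$$
\tfrac12\|f_i\|_2^2\le\operatorname{Var}_Pf_i\le\|f_i\|_2\big\{(\operatorname{Var}_P(f_i-\Pi f_i))^{1/2}+2\sqrt u\,\|\Pi f_i\|_\infty\big\}.
$$
It follows that
$$
\sum_i\|f_i\|_2^2\le8\varepsilon+32uK_\varepsilon.\tag{6.14}
$$

By Vitali's covering lemma, there are countably many $x_i$, with $r_i=r_u(x_i)>0$, such that the balls $B(x_i,r_i/20)$ are disjoint and the balls $B(x_i,r_i/4)$ cover the part of the support where $r_u>0$. Since $r_u$ is $1$-Lipschitz, all balls $B(x_i,r_i/2)$ containing a given point have comparable radii. Their overlap is therefore bounded by an absolute constant. Each of them has mass less than $u$.

Fix a smooth $\chi$ equal to $1$ on $B(0,1/4)$ and to $0$ outside $B(0,1/2)$, and set
$$
f_i(x)=c\,r_iu^{-1/2}\chi((x-x_i)/r_i).
$$
For a small absolute $c$, every finite subfamily is admissible. Since $r_u\le2r_i$ on $B(x_i,r_i/4)$, we have $\rho(u)^2/u\le C\sum_i\|f_i\|_2^2$. By (6.14), $\limsup_{u\to0}\rho(u)^2/u\le C\varepsilon$, and $\varepsilon$ is arbitrary. □

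### Proof of Theorem 5.1

The function $\varrho$ is lower semicontinuous, so $\mathsf R$ is lower semicontinuous for weak convergence. By (2.1), Skorokhod's representation and Fatou's lemma, $\Delta_n$ is lower semicontinuous on $\mathcal P(S)$. The sets $\bigcup_{n\ge m}\{\Delta_n>\varepsilon_0\}$ are thus open. By Baire's theorem, it suffices to find $\varepsilon_0>0$ for which no nonempty open set $O$ satisfies
$$
\sup_{P\in O}\Delta_n(P)\le\varepsilon_0\quad\text{for all large }n.\tag{6.15}
$$
We assume (6.15), and derive a positive lower bound for $\varepsilon_0$ that does not depend on $O$.

*The iterated bootstrap.* Given $\nu\in O$, fix $\delta\le1/2$, with $1/\delta$ an integer, so small that all laws
$$
P^{(0)}=(1-\delta)\nu+\delta\sigma,\qquad\sigma\in\mathcal P(S),
$$
lie in $O$ together with a neighbourhood of fixed radius. The law $\sigma$ will depend on $n$. Let $P^{(j+1)}$ be the empirical measure of $n$ draws from $P^{(j)}$, and put $V_j=W(P^{(j+1)},P^{(j)})$.

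By compactness and (2.1), $\sup_Pw_n(P)\to0$. So $\mathbb P(P^{(j)}\in O)\to1$ for each fixed $j$. For fixed $t\ge1$, the triangle inequality gives
$$
\mathbb E\,\mathsf R\big(H_n(P^{(t)}),H_n(P^{(0)})\big)\le\sum_{j<t}\mathbb E\Delta_n(P^{(j)})\le t\varepsilon_0+o(1).
$$
By (2.2), uniformly in $x>0$,
$$
\max\big\{\mathbb P(V_0\ge ex)-\mathbb P(V_t>x),\ \mathbb P(V_t\ge ex)-\mathbb P(V_0>x)\big\}\le t\varepsilon_0+o(1).\tag{6.16}
$$

Consider finitely many disjoint sets $A$ for which $nP^{(0)}(A)$ does not depend on $n$. The chains $(nP^{(j)}(A))_{j\le t+1}$ converge in law to independent chains $(Y_j)$, where $Y_{j+1}$ is Poisson with mean $Y_j$ given the past. We have $\mathbb P(Y_t=0)=\exp(-Y_0q_{t-1})$, where $q_0=1$ and $q_{j+1}=1-e^{-q_j}$. Since $1/q_{j+1}\ge1/q_j+1/2$,
$$
\mathbb P(Y_t=0)\ge\exp(-2Y_0/t).\tag{6.17}
$$
Below we count the points, or edges, of equal mass at which an event concerning these chains occurs. The indicators are exchangeable and asymptotically pairwise independent. By Chebyshev's inequality, their average converges in probability to the limiting probability of the event.

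*Case (a).* Rescale so that $\operatorname{diam}S<1$, and fix $s$ with $2p<s<\overline{\dim}\,S$. The sequence $N(2^{-j})2^{-js}$ is unbounded, so it attains a new maximum infinitely often. Let $j\to\infty$ along these indices and put $r=2^{-j}$. Then
$$
N(2^ir)\le2^{-is}N(r)\quad(0\le i\le j),\qquad N(r)\ge r^{-s}.\tag{6.18}
$$
Take $\nu\in O$ supported by finitely many points, say $m$. From an $r$-separated set of $N(r)$ points, remove those, at most $m$ in number, that are closer than $r/2$ to an atom of $\nu$. Call the remaining set $F$. Let $\sigma$ be uniform on $F$, and let $n=|F|/\delta$.

A proportion $e^{-1}+o_{\mathbb P}(1)$ of $F$ is missed by the first sample. Thus
$$
\mathbb P\big(V_0^p\ge\tfrac13\delta(r/2)^p\big)\to1.\tag{6.19}
$$

For $V_t$ we use the multiscale matching bound of [15] and [28]. Let $F_0=F$, and let $F_i$ be a maximal $2^ir$-separated subset of $F_{i-1}$. Attach each point of $F_{i-1}$ to a nearest point of $F_i$. This gives nested partitions of $F$, for $0\le i\le j$. The $i$th has at most $N(2^ir)$ cells, of diameter at most $2^{i+2}r$. Add the atoms of $\nu$ as singletons, and call the result $\mathcal Q_i$. Match as much mass as possible within the cells of $\mathcal Q_0$, then within those of $\mathcal Q_1$, and so on, and finally in $S$. This gives
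$$
V_t^p\le\sum_{i=0}^j(2^{i+3}r)^p\sum_{A\in\mathcal Q_i}|P^{(t+1)}(A)-P^{(t)}(A)|.
$$
Given $P^{(t)}$, each absolute difference has mean at most $(P^{(t)}(A)/n)^{1/2}$. By (6.17), the expected number of points of $F$ charged by $P^{(t)}$ is at most $3|F|/t$ for large $n$. Also $\mathbb EP^{(t)}(F)=\delta$. The Cauchy–Schwarz inequality and (6.18) yield
$$
\mathbb EV_t^p\le Kn^{-1/2}+C\delta r^p\sum_{i\ge0}2^{ip}\min(2^{-is},1/t)^{1/2}.
$$
Since $s>2p$, the first term is $o(r^p)$, and the series tends to zero as $t\to\infty$. Compare this with (6.19), and choose $t$ large, depending on $p$ and $s$ only. By Markov's inequality, the first difference in (6.16) is at least $3/4-o(1)$ when $(ex)^p=\frac13\delta(r/2)^p$. Hence $\varepsilon_0\ge3/(4t)$.

For the other two cases, take $\nu\in O$ to be the image of Lebesgue measure under a Lipschitz curve $\phi:[0,1]\to[0,1)^d$ with $\phi(0)=0$. Such laws are dense, since a polygonal path may rest at finitely many prescribed points for nearly prescribed times. Comparison with the uniform law on $[0,1]$ gives $w_n(\nu)\le Kn^{-1/2}$.

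*Case (b).* No iteration is needed here. Let $y=(1,\dots,1)$, which is at distance $b>0$ from the curve. For large $n$, the law $P=(1-1/n)\nu+n^{-1}\delta_y$ lies in $O$. The sample misses $y$ with probability at least $1/4$, and then $W(P_n,P)\ge bn^{-1/p}$.

Conditionally on this event, $P_n$ is an empirical measure of $\nu$. By (2.1), $w_n(P_n)=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(n^{-1/p})$. Now (2.2) gives $\Delta_n(P)\ge1/16-o(1)$, so $\varepsilon_0\ge1/16$.

*Case (c).* Consider the cubic grid of mesh $1/M$ in $[0,1]^3\times\{0\}^{d-3}$, which has $E_M=3M(M+1)^2$ edges. Let $\ell$ be length measure on the edges, and let $\sigma$ be its normalization. Put $n=tE_M/\delta$, and let $M\to\infty$. Then $\delta\sigma=g\ell$ with $g=tM/n$.

We first bound $V_t$ from below. Discard the $O(M)$ edges within distance $1/M$ of the curve. Call a remaining edge *active* if its outer thirds have no $P^{(t)}$-mass, and if the mass of its middle third changes by at least $n^{-1}\sqrt{t/6}$ between generations $t$ and $t+1$. For the limiting chain started from $Y_0=t/3$,
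$$
\mathbb E(Y_{t+1}-Y_t)^2=t/3,\qquad\mathbb E(Y_{t+1}-Y_t)^4=\mathbb E(Y_t+3Y_t^2)\le Ct^2.
$$
By the Paley–Zygmund inequality and (6.17), at least $cE_M$ edges are active with probability tending to one. The middle third of an active edge is at distance at least $1/(3M)$ from all other mass of $P^{(t)}$ and $P^{(t+1)}$. Any transported mass is counted for at most two active edges. Therefore
$$
\mathbb P\big(V_t\ge c\,\delta^{1/p}M^{-1}t^{-1/(2p)}\big)\to1.\tag{6.20}
$$

To bound $V_0$ from above, we use the method of random paths [22]. Join a given vertex to a uniformly chosen vertex by a monotone lattice path staying within $C/M$ of the straight segment. An edge $i$ steps from the starting point is used with probability at most $C(1+i)^{-2}$, and there are at most $C(1+i)^2$ such edges. The mean flow thus has a bounded sum of squares. Subtract two such flows and add part of an edge. For every point $x$ of the grid, this produces a vector field $J_x$ with
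$$
f(x)-f(0)=\int\nabla f\cdot J_x\,d\ell\quad\text{for smooth }f,\qquad\int|J_x|^2d\ell\le C/M.
$$
For $x=\phi(s)$, integration along the curve gives a similar representation of $f(x)-f(0)$, with a vector measure whose density with respect to $P^{(0)}$ is bounded by $K$.

Average these representations over the first sample and subtract their expectations. We obtain a field $v$ as in Theorem 4 for the pair $(P^{(0)},P^{(1)})$. The curve contributes at most $Kn^{-1/2}$ to $(\mathbb E\int|v|^pdP^{(0)})^{1/p}$. The centred average $\bar J$ of the grid fields satisfies
$$
\mathbb E\int\frac{|\bar J|^2}{g}\,d\ell\le\frac{C\delta}{ngM}=\frac{C\delta}{tM^2}.
$$
We have $P^{(0)}\ge g\ell$, and $g\ell$ has total mass $\delta$. By Hölder's inequality, the density of $\bar J\ell$ with respect to $P^{(0)}$ has $L_p(P^{(0)})$ norm at most $\delta^{1/p-1/2}(\int|\bar J|^2g^{-1}d\ell)^{1/2}$. Theorem 4 now gives
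$$
\|V_0\|_p\le C\delta^{1/p}M^{-1}t^{-1/2}+Kn^{-1/2},
$$
where $n^{-1/2}=o(M^{-1})$.

Since $p>1$, we can choose $t$, depending on $p$ only, so that for large $M$ the threshold in (6.20) exceeds $4e\|V_0\|_p$. With $x=4\|V_0\|_p$, the second difference in (6.16) is at least $3/4-o(1)$. Hence $\varepsilon_0\ge3/(4t)$.

In each case, every $\varepsilon_0$ below the bound obtained excludes (6.15) for all nonempty open sets $O$. □
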